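\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage[boxed,noend]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKw{KwReject}{reject}
\SetKw{KwReturn}{return}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}[1][]{\noindent\textbf{Proof}#1. }{\hfill$\Box$\par\medskip}

\newcommand{\relb}{\mathbf{B}}
\newcommand{\algb}{\mathbb{B}}
\newcommand{\csp}{\mathsf{CSP}}
\newcommand{\ac}{\mathsf{AC}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Power of Arc Consistency as a Black Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Many methods for constraint satisfaction use arc consistency as a black box: they restrict the domains, propagate, and inspect the reduced domains. We ask how many such calls are needed to solve an instance with $n$ variables. We fix a finite constraint language having all constants, and allow every constraint, of any arity, that is preserved by its polymorphisms. If the language has bounded width, then $O(n\log^2 n)$ calls suffice. This improves on the quadratic bound given by singleton arc consistency, and some of these languages require $\Omega(n)$ calls. If the language does not have bounded width, then $2^{\Omega(n)}$ calls are required, even with randomness and unlimited computation. Thus, in this setting, no method making subexponentially many calls solves a language that singleton arc consistency does not.
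\end{quote}
\end{abstract}

\section{Introduction}

\subsection{Background}

An instance of the constraint satisfaction problem (CSP) asks for values for a set of variables that meet a list of constraints. The basic inference step of practical solvers is \emph{arc consistency} (AC): each variable carries a list of values, and a value is struck out when some constraint gives it no support. All that AC needs from a constraint is a routine for finding unsupported values. It therefore applies to \emph{global constraints}, which have large arity and are never written out as tables.

Stronger methods are often built on top of AC. They shrink some lists, run AC, and act on the outcome. Chen, Dalmau and Gru{\ss}ien~\cite{CDG} compared three such methods by the constraint languages that they solve: look-ahead arc consistency~\cite{LAAC}, peek arc consistency (PAC)~\cite{PAC}, and singleton arc consistency (SAC)~\cite{SAC}. They showed that SAC is the strongest of the three and that it solves only languages of \emph{bounded width}, and they asked whether it solves all of those. Kozik~\cite{Kozik} proved that it does. On an instance with $n$ variables, SAC calls AC $O(n^2)$ times.

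These results concern particular ways of arranging the calls, and leave open what the best arrangement achieves. A method could restrict many variables at once, choose its restrictions at random, and process the answers by any computation, Gaussian elimination for example. The known lower bounds for Datalog~\cite{FV} and for proof systems~\cite{AO} limit the reasoning that is allowed, so they do not apply to such a method. Indeed, Zhuk~\cite{ZhukUniversal} and Bodirsky~\cite{Bodirsky} recently showed that singleton tests, AC and algebraic computation together solve every tractable finite language. The algebraic part of their algorithms, however, reads the tuples of the constraints.

\subsection{Contributions}

We determine which languages can be solved with few calls by \emph{any} algorithm that sees its instance only through AC. The language $\relb$ is finite and has all constants, and an instance may use any relation preserved by the polymorphisms of $\relb$, whatever its arity. A call returns the reduced lists, and only calls are counted. The classification is stated in Section~\ref{sect:model}. Its main content is a gap between near-linear and exponential cost.

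For languages of bounded width, we give an algorithm that finds a solution, or determines that there is none, with $O(n\log^2 n)$ calls (Section~\ref{sect:upper}). Where SAC tests one value at a time, this algorithm tests a complete assignment, which it reads off from a linear order on statements of the form ``variable $a$ takes a value in $U$''. A failed test exposes two statements that are in the wrong order. The number of failures is then bounded as for a sorting algorithm.

For every other language, we prove that $2^{\Omega(n)}$ calls are necessary, even on instances with two constraints (Section~\ref{ss:exp}). The bound is information-theoretic and unconditional. In this model, then, the hierarchy of~\cite{CDG} ends with SAC, although SAC is not the cheapest way to reach its top.

Two further lower bounds complete the picture. If AC alone does not solve a language, then no deterministic algorithm solves it with a constant number of calls (Section~\ref{ss:log}). Moreover, the operation that separates PAC from SAC in~\cite{CDG} gives a language of bounded width that requires $\Omega(n)$ calls, and $\Omega(n/\log n)$ rounds when polynomially many calls may be made in parallel (Section~\ref{ss:linear}). So our upper bound is optimal, as a bound for all languages of bounded width, up to a factor $O(\log^2 n)$.

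The algorithm draws on several earlier ideas. Its algebraic input is Zhuk's theory of strong subuniverses~\cite{Zhuk}. We package this theory in the manner of Brady's \emph{stable subalgebras}, using his partial semilattice construction~\cite{Brady}, and we claim no novelty for Section~\ref{ss:stable}. Reading an assignment off a linear order goes back to the 2-SAT algorithm of~\cite{APT}; we also recall Brady presenting order-based rounding rules for bounded width in talks on ``vague solutions''. Locating conflicts by binary search is standard~\cite{Junker}. Learning an order by discarding a constant fraction of the linear extensions appears in~\cite{GRS}, and our choice of order follows Kahn and Linial~\cite{KL}.

Succinctly represented constraints were studied in~\cite{CG,BGKW}, where the algorithm is given the representation. In the trial-and-error model~\cite{BCZ,IKQSS} the constraints are hidden, but the oracle names a constraint violated by a proposed assignment and performs no propagation.

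\section{Preliminaries}

We write $[k]$ for $\{1,\ldots,k\}$, and $\pi_i$ or $\pi_I$ for the projection onto a coordinate or a set of coordinates.

\paragraph{Structures and instances.}
A \emph{constraint language} is a relational structure $\relb$ with a finite universe $B$ and finitely many relations. It \emph{has all constants} if each one-element subset of $B$ is one of its relations. A \emph{polymorphism} of $\relb$ is an operation on $B$ that, applied coordinatewise, preserves every relation of $\relb$. We call a relation \emph{invariant} if all polymorphisms of $\relb$ preserve it. Every relation defined from those of $\relb$ by conjunction and existential quantification is invariant.

An \emph{instance over $\relb$} consists of a set $A$ of $n$ variables and finitely many constraints $R(a_1,\ldots,a_k)$, where $R$ is an invariant relation of any arity $k$. A \emph{solution} is a map $s\colon A\to B$ with $(s(a_1),\ldots,s(a_k))\in R$ for every constraint. The problem $\csp(\relb)$ concerns the instances that use only relations of $\relb$ itself. Constants in asymptotic notation depend only on $\relb$.

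\paragraph{Algebras.}
An operation $w$ is \emph{idempotent} if $w(x,\ldots,x)=x$. When $\relb$ has all constants, every polymorphism is idempotent. A \emph{weak near-unanimity (WNU) operation} is an idempotent operation of arity at least $3$ for which $w(x,\ldots,x,y,x,\ldots,x)$ does not depend on the position of $y$.

A \emph{subuniverse} of an algebra is a subset closed under its operations. We take subuniverses to be nonempty and regard them as algebras. A subuniverse $R$ of $D_1\times\cdots\times D_k$ is \emph{subdirect} if $\pi_i R=D_i$ for all $i$. A subuniverse $C$ of $D$ is \emph{binary absorbing} if some binary term operation $t$ satisfies $t(C,D)\cup t(D,C)\subseteq C$.

\paragraph{Bounded width.}
A language $\relb$ has \emph{bounded width} if, for some $k$, the $k$-consistency algorithm decides $\csp(\relb)$. By~\cite{CDG,Kozik}, this holds exactly when SAC solves $\csp(\relb)$. We need the following known description. Part~1 is from~\cite{LZ,MM}. Part~2 combines the theorem of Barto and Kozik~\cite{BK} with results of Valeriote~\cite{Valeriote} and Szendrei~\cite{Szendrei} on strictly simple idempotent algebras.

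\begin{theorem}\label{thm:known}
Let $\relb$ be a language having all constants.
\begin{enumerate}
\item If $\relb$ has bounded width, then it has WNU polymorphisms of all sufficiently large arities.
\item Otherwise, there are a prime $p$, an integer $d\ge1$, an invariant set $S\subseteq B$ and a surjection $\theta\colon S\to\F_p^d$ with the following property. For each polymorphism $f$ there are linear maps $\alpha_i$ on $\F_p^d$, summing to the identity, such that $\theta(f(x_1,\ldots,x_r))=\sum_i\alpha_i(\theta(x_i))$ for all $x_1,\ldots,x_r\in S$.
\end{enumerate}
\end{theorem}

\section{Black-Box Algorithms}\label{sect:model}

\subsection{Arc Consistency}

Fix an instance. A \emph{box} $L$ assigns a list $L(a)\subseteq B$ to each variable $a$. Boxes are ordered by listwise inclusion, and $L[a:=U]$ denotes $L$ with the list of $a$ replaced by $U$. A box is \emph{arc consistent} if its lists are nonempty and
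\[
L(a_i)=\pi_i\bigl(R\cap(L(a_1)\times\cdots\times L(a_k))\bigr)
\]
for each constraint $R(a_1,\ldots,a_k)$ and each $i\in[k]$. A box of singletons is arc consistent exactly when it describes a solution.

Started at $L$, the arc consistency algorithm keeps replacing the left side of this equation by the right side. It returns the largest arc consistent box contained in $L$, which we denote by $\ac(L)$. If there is no such box, it \emph{rejects}, and we write $\ac(L)=\bot$.

We use the familiar description of AC by trees~\cite{FV}. A \emph{tree} is an instance whose variable--constraint incidence multigraph is a tree, together with a labelling of its variables by elements of $A$ that sends its constraints to constraints of the given instance. A \emph{realization in $L$} is a solution of the tree in which every variable labelled $a$ takes a value in $L(a)$.

\begin{lemma}\label{lem:trees}
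If $L$ is arc consistent and $v$ is a variable of a tree with label $a$, then every $b\in L(a)$ is the value at $v$ of a realization in $L$. If $\ac(L)=\bot$, then some tree has no realization in $L$.
\end{lemma}

\begin{pf}
For the first statement, extend $v\mapsto b$ outwards, one constraint at a time.

For the second, follow the algorithm from $L$. We maintain, for each $a$, a tree with a root labelled $a$ such that every realization in $L$ sends the root into the current list of $a$. One-variable trees serve at the start. When the list of $a_i$ is revised using $R(a_1,\ldots,a_k)$, take disjoint copies of the trees for $a_1,\ldots,a_k$, impose $R$ on their roots, and keep the $i$th root. A list that becomes empty gives the required tree.
\end{pf}

\subsection{The Classification}

\begin{definition}
A \emph{black-box algorithm} for $\relb$ is given the variable set of an instance over $\relb$, but not its constraints. In a \emph{call}, it submits a box $L$ and receives $\ac(L)$. Computation between calls is unrestricted. The algorithm \emph{decides $\relb$} if it determines, for every instance over $\relb$, whether there is a solution. A randomized algorithm must be correct with probability at least $2/3$ on every instance.
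\end{definition}

The number of calls is measured in the worst case, unless we say otherwise.

\begin{theorem}\label{thm:main}
Let $\relb$ be a language having all constants.
\begin{enumerate}
\item If arc consistency solves $\csp(\relb)$, then one call suffices to decide $\relb$.
\item If $\relb$ has bounded width but arc consistency does not solve $\csp(\relb)$, then $O(n\log^2n)$ calls suffice, and every deterministic algorithm needs $\Omega(\log n)$ calls.
\item If $\relb$ does not have bounded width, then every algorithm, even a randomized one, needs $2^{\Omega(n)}$ calls.
\end{enumerate}
\end{theorem}

Part~1 is known. Solvability by AC is equivalent to having totally symmetric polymorphisms of all arities~\cite{FV,DP}, and this property survives the addition of invariant relations. Part~2 is proved in Theorems~\ref{thm:upper} and~\ref{thm:log}, and part~3 in Theorem~\ref{thm:exp}. Note that $|B|^n$ calls always suffice.

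\begin{corollary}
For a language $\relb$ having all constants, the following are equivalent: SAC solves $\csp(\relb)$; some randomized black-box algorithm decides $\relb$ with $2^{o(n)}$ calls; some deterministic black-box algorithm decides $\relb$ with $O(n\log^2n)$ calls.
\end{corollary}

\section{Tractability with Few Calls}\label{sect:upper}

Throughout this section, $\relb$ has all constants and bounded width. We prove the following.

\begin{theorem}\label{thm:upper}
There is a deterministic black-box algorithm that makes $O(n\log^2n)$ calls on any instance over $\relb$, and returns a solution or correctly reports that none exists. There is also a randomized version that is always correct, makes $O(n\log^2n)$ calls in expectation, and spends time polynomial in $n$ outside the calls.
\end{theorem}

\subsection{Stable Sets}\label{ss:stable}

By Theorem~\ref{thm:known}, there is a WNU polymorphism whose arity $m$ is divisible by all primes $p\le|B|$. Among the WNU polymorphisms of arity $m$, choose $w$ so that the set of binary relations it preserves is maximal under inclusion. From now on, subuniverses and term operations are those of the algebra $\algb=(B,w)$. The choice of $w$ has the following consequence.

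\begin{lemma}\label{lem:prepared}
Let $D$ be a subuniverse of $\algb$, and let $C$ be binary absorbing in $D$. Then every binary term operation $q$ satisfies $q(C,D)\subseteq C$ or $q(D,C)\subseteq C$.
\end{lemma}

\begin{pf}
For a binary operation $g$, let $g^\omega(x,y)$ be the result of applying the map $g(x,\cdot)$ to $y$ exactly $|B|!$ times. Then $g^\omega(x,g^\omega(x,y))=g^\omega(x,y)$. Let $t$ witness the absorption, and put
\[
f=t^\omega,\qquad u(x,y)=f(x,f(y,x)),\qquad s=u^\omega .
\]
If $c$ has the form $u(x,y')$, then $f(x,c)=c$, and so $u(c,x)=f(c,f(x,c))=c$. The element $c=s(x,y)$ has this form. Hence $s(c,x)=c$, and also $s(x,c)=c$.

Define $s_1(x_1)=x_1$ and $s_j(x_1,\ldots,x_j)=s(s_{j-1}(x_1,\ldots,x_{j-1}),s(x_1,x_j))$. By the identities just shown, $s_m(x_1,\ldots,x_m)=s(x,y)$ whenever $x_1=x$ and $\{x_1,\ldots,x_m\}=\{x,y\}$. Let
\[
w'(x_1,\ldots,x_m)=w\bigl(s_m(x_1,\ldots,x_m),\ s_m(x_2,\ldots,x_m,x_1),\ \ldots,\ s_m(x_m,x_1,\ldots,x_{m-1})\bigr).
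\]
If the argument of $w'$ has $y$ in one position and $x$ elsewhere, then $w$ receives $s(y,x)$ in that position and $s(x,y)$ elsewhere. So $w'$ is a WNU operation.

The operation $s_m$ is a composition of $t$ in which every variable occurs. Therefore $w'$ returns an element of $C$ on each tuple over $D$ having an entry in $C$. It follows that $w'$ preserves $E=(C\times D)\cup(D\times C)$. As a term operation, $w'$ also preserves everything that $w$ does. By maximality, $w$ preserves $E$, and hence so does $q$.

If $q(c,d)\notin C$ and $q(d',c')\notin C$ for some $c,c'\in C$ and $d,d'\in D$, then $q$ would map the pairs $(c,d'),(d,c')\in E$ to a pair outside $E$. This proves the lemma.
\end{pf}

Let $D$ be a finite idempotent algebra with a WNU term operation. Zhuk~\cite[Section~2.2]{Zhuk} singles out certain pairs $C\subsetneq C'$ of subuniverses of $D$, which we call \emph{steps in $D$}. They have five types, named $\mathcal{BA}$, $\mathcal{C}$, $\mathcal{S}$, $\mathcal{L}$ and $\mathcal{PC}$. We say that $C$ is \emph{stable in $D$}, in his notation $C\lll D$, if it is reached from $D$ by a possibly empty chain of steps in $D$. Only two features of the definitions matter here.
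\begin{itemize}
\item In a step of type $\mathcal{BA}$, the set $C$ is binary absorbing in $C'$.
\item A step of type $\mathcal{L}$ requires a \emph{linear congruence} on $D$. This gives a quotient of a subalgebra of $D$ that can be identified with $\F_p^e$, for some prime $p$ and $e\ge1$, so that the operations preserve the relation $x_1-x_2=x_3-x_4$.
\end{itemize}

\begin{theorem}[{Zhuk~\cite[Section~2.3]{Zhuk}}]\label{thm:zhuk}
Let $D_1,\ldots,D_k$ be finite idempotent algebras with a common WNU term, let $R$ be subdirect in $D_1\times\cdots\times D_k$, and let $C_i$ be stable in $D_i$ for each $i$.
\begin{enumerate}
\item If $|C_1|>1$, then some proper subset of $C_1$ is stable in $D_1$.
\item The set $\pi_1(R\cap(C_1\times\cdots\times C_k))$ is empty or stable in $D_1$.
\item Suppose that $k\ge2$ and that, for each $i$, there is a step $C_i\subsetneq C_i'$ with $C_i'$ stable in $D_i$. Suppose that $R$ is disjoint from $C_1\times\cdots\times C_k$, but meets this product whenever any one factor $C_i$ is replaced by $C_i'$. Then $k=2$, or all these steps have type $\mathcal{BA}$, or all have type $\mathcal{L}$.
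\end{enumerate}
\end{theorem}

By part~2, applied to the equality relation, a nonempty intersection of stable sets is stable. For our algebra $\algb$, part~3 gives a Helly property.

\begin{prop}\label{prop:helly}
Let $D_1,\ldots,D_k$ be subuniverses of $\algb$, let $R$ be subdirect in their product, and let $U_i$ be stable in $D_i$. If $R$ is disjoint from $U_1\times\cdots\times U_k$, then $\pi_{\{i,j\}}R$ is disjoint from $U_i\times U_j$ for some $i<j$.
\end{prop}

\begin{pf}
Fix a chain of steps from each $D_i$ to $U_i$. Move back along these chains, one step in one coordinate at a time, for as long as the product stays disjoint from $R$. Let $C_i\supseteq U_i$ be the sets at which no further move is possible, and let $J=\{i\mid C_i\ne D_i\}$. Subdirectness gives $|J|\ge2$, and part~3 of Theorem~\ref{thm:zhuk} applies to $\pi_JR$. If $|J|=2$ we are done, so it suffices to exclude the other two outcomes.

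Suppose that a step of type $\mathcal{L}$ exists. On the associated space $\F_p^e$, the idempotent operation $w$ preserves $x_1-x_2=x_3-x_4$, so it has the form $\sum_i\alpha_i(x_i)$ with each $\alpha_i$ linear. The WNU identities make the $\alpha_i$ equal, and then $m\alpha_1$ is the identity. This is impossible, because $p$ divides $m$.

Suppose that the steps at two coordinates of $J$, say $1$ and $2$, have type $\mathcal{BA}$. For $j=1,2$, take $r_j\in R$ whose $j$th entry is in $C_j'$ and whose other entries are in the sets $C_i$. Let $q$ witness that $C_2$ is binary absorbing in $C_2'$. By Lemma~\ref{lem:prepared}, after exchanging the arguments of $q$ if necessary, we have $q(C_1',C_1)\subseteq C_1$. Then $q(r_1,r_2)$ lies in $R\cap(C_1\times\cdots\times C_k)$, a contradiction.
\end{pf}

\subsection{From Rankings to Assignments}

A ranking of the stable subsets of a list selects a value from that list.

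\begin{lemma}\label{lem:winner}
Let $D$ be a subuniverse of $\algb$, and let $\varphi$ assign distinct integers to the sets stable in $D$. There is an element $b\in D$, which we call the \emph{winner}, with the following properties. The set $\{b\}$ is stable, and every stable $V$ with $b\notin V$ is disjoint from a stable $V'$ with $b\in V'$ and $\varphi(V')>\varphi(V)$.
\end{lemma}

\begin{pf}
Go through the stable sets in decreasing order of $\varphi$. Keep a set if it meets the intersection of those kept so far. The final intersection $K$ is stable. Any stable subset of $K$ was kept when its turn came, and so equals $K$. By part~1 of Theorem~\ref{thm:zhuk}, we have $K=\{b\}$ for some $b$.

If $V$ is stable and $b\notin V$, then $V$ was discarded. So $V$ and the sets kept before it have empty intersection. Proposition~\ref{prop:helly}, applied to the relation $\{(c,\ldots,c)\mid c\in D\}$, shows that two of these sets are disjoint. All kept sets contain $b$, so one of the two is $V$.
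\end{pf}

Now fix an instance, and let $D$ be an arc consistent box whose lists are subuniverses. A \emph{literal} is a pair $(a,U)$ with $a\in A$ and $U\subseteq B$. It is \emph{stable} if $U$ is stable in $D(a)$.

\begin{definition}
An implication $(a,U)\to(a',V)$ is \emph{valid} if every arc consistent box $L\subseteq D$ with $L(a)\subseteq U$ satisfies $L(a')\subseteq V$.
\end{definition}

Validity is reflexive and transitive, and it persists when $D$ shrinks. For a stable literal $(a,U)$, the single call $\ac(D[a:=U])$ reveals all valid implications that start at $(a,U)$.

Let $\varphi$ map literals to integers, giving distinct values to the stable literals of any one variable. Let $s(a)\in D(a)$ be the winner with respect to $\varphi(a,\cdot)$. Call a set $X\subseteq A$ a \emph{conflict} if AC rejects the box obtained from $D$ by giving each $a\in X$ the list $\{s(a)\}$. Supersets of conflicts are conflicts, the empty set is not a conflict, and $s$ is a solution exactly when $A$ is not a conflict. The next lemma shows that a failure of $s$ can always be traced to two variables, however large the arities are.

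\begin{lemma}\label{lem:conflict}
Let $X$ be a conflict. Then $X$ contains a conflict of size at most $2$. Moreover, there is a valid implication $u\to v$ between stable literals of variables in $X$ such that $\varphi(u)>\varphi(v)$.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:trees}, some tree $T$ has no realization in the rejected box. The realizations of $T$ in $D$ are closed under $w$, and by the same lemma they form a subdirect relation. The lists of the rejected box are stable. Proposition~\ref{prop:helly} therefore gives two variables of $T$, with labels $a$ and $a'$, such that the projection $R\subseteq D(a)\times D(a')$ of this relation onto them misses the product of the two lists. Since $R$ is subdirect, both lists must have been restricted. Thus $a,a'\in X$ and $(s(a),s(a'))\notin R$; possibly $a=a'$. The tree $T$ has no realization once $a$ and $a'$ are fixed, so $\{a,a'\}$ is a conflict by Lemma~\ref{lem:trees}.

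For the second statement, consider the pairs $(U,V)$ of sets, stable in $D(a)$ and $D(a')$ respectively, such that
\[
s(a)\in U,\qquad s(a')\in V,\qquad R\cap(U\times V)=\emptyset .
\]
The two singletons form such a pair. Choose a pair maximizing $\varphi(a,U)+\varphi(a',V)$. By symmetry, assume that $\varphi(a,U)\ge\varphi(a',V)$.

Let $W=\pi_2(R\cap(U\times D(a')))$, which is stable by Theorem~\ref{thm:zhuk}. The implication $(a,U)\to(a',W)$ is valid. Indeed, if $L\subseteq D$ is arc consistent and $L(a)\subseteq U$, then each value in $L(a')$ extends to a realization of $T$ in $L$, and hence lies in $W$.

Since $W$ is disjoint from $V$, it does not contain $s(a')$. Lemma~\ref{lem:winner} gives a stable $V'$ that contains $s(a')$, is disjoint from $W$, and has $\varphi(a',V')>\varphi(a',W)$. Then $(U,V')$ is also one of our pairs. By maximality,
\[
\varphi(a,U)\ \ge\ \varphi(a',V)\ \ge\ \varphi(a',V')\ >\ \varphi(a',W),
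\]
so $(a,U)\to(a',W)$ is the required implication.
\end{pf}

\subsection{The Algorithm}

The algorithm stores the implications that it has found in a quasi-order $\preceq$ on the literals. Two literals are \emph{equivalent} if each is below the other. A \emph{ranking} of $\preceq$ is a linear extension of the partial order on the equivalence classes. We view it as the map $\varphi$ that sends each literal to the position of its class. A ranking $\varphi$ is \emph{balanced} if, whenever $\varphi(u)>\varphi(v)$, at most $7/10$ of all rankings place $u$ below $v$.

\begin{lemma}\label{lem:balanced}
Every finite quasi-order has a balanced ranking. Moreover, a randomized polynomial-time algorithm finds a ranking that is balanced with probability at least $1/2$.
\end{lemma}

\begin{pf}
For distinct classes $u,v$, let $P(u,v)$ be the fraction of rankings that place $u$ below $v$. Consider the polytope of order-preserving maps $y$ from the classes to $[0,1]$. It is divided into simplices of equal volume, one for each ranking, so $P(u,v)$ is the fraction of its volume on which $y_u<y_v$. Let $h$ be its centroid. By Gr\"unbaum's theorem~\cite{Grunbaum}, a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence
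\[
P(u,v)>1-1/e\quad\Longrightarrow\quad h_u<h_v .
\]
Since $1-1/e<0.64$, sorting the classes by $h$ gives a balanced ranking.

Linear extensions can be sampled almost uniformly in polynomial time~\cite{KK}. So, with probability at least $1/2$, we can estimate every $P(u,v)$ to within $0.01$. Draw an arc from $u$ to $v$ when the estimate is at least $2/3$. If the estimates are accurate, then $h$ increases along the arcs, and every pair with $P(u,v)>7/10$ is an arc. Any topological order is then a balanced ranking. If this procedure does not produce a ranking, output an arbitrary one.
\end{pf}

\begin{algorithm}[H]
{\bfseries Ranked Arc Consistency}\\
\Input{the variable set $A$, and a black box for $\ac$}
\BlankLine
\hrule
\BlankLine
set $D(a):=B$ for all $a\in A$, and let $\preceq$ be equality on the literals\;
\While{true}{
  \lIf{$\ac(D)=\bot$}{\KwReject}
  set $D:=\ac(D)$\;
  \eIf{some variable $a$ has two distinct stable literals that are equivalent}{
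    set $D(a):=\{b\in D(a)\mid \ac(D[a:=\{b\}])\ne\bot\}$\;
  }{
    choose a balanced ranking $\varphi$ of $\preceq$, and let $s$ be the assignment of winners\;
    \lIf{$A$ is not a conflict}{\KwReturn $s$}
    find a conflict $X$ with $|X|\le2$\;
    find a valid $u\to v$ between stable literals of variables in $X$ with $\varphi(u)>\varphi(v)$\;
    add $u\preceq v$ and take the transitive closure\;
  }
}
\end{algorithm}
\medskip

\begin{pf}[ (Theorem~\ref{thm:upper})]
We first check three invariants. Every solution lies in $D$, since a solution is an arc consistent box of singletons. Every pair in $\preceq$ is a valid implication, since validity is transitive and persists. Finally, each nonempty list of $D$ is a subuniverse. This is preserved by AC, which only takes intersections and projections. It is also preserved by the first branch, by an observation from~\cite{CDG}: if $L_1,\ldots,L_m\subseteq D$ are arc consistent and $L_i(a)=\{b_i\}$, then the box $a'\mapsto w(L_1(a'),\ldots,L_m(a'))$ is arc consistent, lies in $D$, and gives $a$ the list $\{w(b_1,\ldots,b_m)\}$. Hence Lemma~\ref{lem:conflict} applies in the second branch, and any answer returned is correct.

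The first branch makes $O(1)$ calls, and it strictly shrinks $D(a)$. To see this, let $(a,U)$ and $(a,V)$ be the equivalent literals, with $b\in U\setminus V$, say. As $(a,U)\to(a,V)$ is valid, we have $\ac(D[a:=\{b\}])=\bot$. So this branch is taken at most $|B|n$ times.

The second branch needs $O(\log n)$ calls. Enumerate $A$ as $a_1,\ldots,a_n$. By binary search, find the least $i$ such that $\{a_1,\ldots,a_i\}$ is a conflict, and then the least $j\ge0$ such that $\{a_1,\ldots,a_j\}\cup\{a_i\}$ is a conflict. This last set contains a conflict $X$ of size at most $2$. By minimality, $X$ contains $a_i$, and it contains $a_j$ if $j\ge1$. This identifies $X$. One call for each stable literal of its variables then finds $u\to v$.

It remains to count the visits to the second branch. There are $N=2^{|B|}n$ literals, and initially $N!$ rankings. When $u\preceq v$ is added, we have $\varphi(u)>\varphi(v)$, so $u\preceq v$ did not hold before. There are two cases.
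\begin{itemize}
\item If $v\preceq u$ held, then some classes merge into one. This happens fewer than $N$ times. The number of rankings does not increase: replacing the merged class by a fixed linear extension of its former classes maps the new rankings injectively to old ones.
\item Otherwise, the classes are unchanged, and the new rankings are the old ones that place $u$ below $v$. As $\varphi$ is balanced, at most $7/10$ of the rankings remain.
\end{itemize}
So at most $N+\log_{10/7}N!=O(n\log n)$ implications are added, and there are $O(n\log^2n)$ calls in all.

For the randomized version, choose $\varphi$ by the algorithm of Lemma~\ref{lem:balanced}. Correctness did not use balance. Each visit adds a new pair to $\preceq$ or ends the run, so there are at most $N^2+1$ visits. The stable sets form a fixed finite table, and hence the time is polynomial. Only $O(n\log n)$ visits can use a balanced ranking, and each visit does so with probability at least $1/2$, whatever happened before. The expected number of visits is therefore $O(n\log n)$.
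\end{pf}

\section{Lower Bounds}

In each proof below, unconstrained variables can be added to obtain instances with any sufficiently large number of variables. To bound randomized algorithms, it suffices by averaging to bound the success probability of deterministic algorithms on a random instance.

\subsection{Languages of Unbounded Width}\label{ss:exp}

\begin{theorem}\label{thm:exp}
Let $\relb$ have all constants and not have bounded width. Every randomized black-box algorithm deciding $\relb$ makes $2^{\Omega(n)}$ calls. This holds even for instances with two constraints, one of which is known to the algorithm.
\end{theorem}

Such a language expresses linear equations. A single linear system is not enough for our purpose: over $\F_2$, for example, it can be reconstructed from polynomially many calls. We will hide the right-hand side of one system behind sums that vanish on the solutions of a second system. Arc consistency will not notice that these sums vanish, unless the call in effect guesses a long random vector.

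Take $p,d,S,\theta$ from Theorem~\ref{thm:known}, and let $M=\F_p^d$, viewed as a space of row vectors. The solution set of a system of equations $\sum_jc_jx_j=b$, with $c_j\in\F_p$ and $b\in M$, is preserved by every map $\sum_i\alpha_i(x_i)$ as in that theorem. Its preimage under $\theta$ is therefore invariant. In an instance made of such preimages, the answer to a call $L$ can be computed from the answer to the call $a\mapsto\theta(L(a)\cap S)$ for the linear instance, by taking preimages and intersecting with $L$. So we may work over $M$, with arbitrary subsets of $M$ as lists.

\begin{lemma}\label{lem:vectors}
Let $k\ge1$ and $\ell=9dpk$. There are column vectors $g_1,\ldots,g_\ell\in\F_p^k$ and $h_1,\ldots,h_\ell\in\F_p^{k+1}$ such that every nonzero $(k+1)\times k$ matrix $N$ of rank at most $d$ satisfies $h_i^TNg_i\ne0$ for some $i$.
\end{lemma}

\begin{pf}
Choose the vectors independently and uniformly. For fixed $N\ne0$, we have $h_i^TNg_i\ne0$ with probability at least $(1-1/p)^2\ge1/4$. Each matrix in question is a product of a $(k+1)\times d$ and a $d\times k$ matrix, so there are at most $p^{3dk}$ of them. Finally, $p^{3dk}(3/4)^\ell<1$, because $p\le2^p$ and $(4/3)^3>2$.
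\end{pf}

The variables are $y_1,\ldots,y_k$, together with $z_{i,t}$ and $z'_{i,t}$ for $i\in[\ell]$ and $t\in[dp]$. Thus $n=O(k)$. Let $Y$ be the $k\times d$ matrix with rows $y_1,\ldots,y_k$. For a $k\times d$ matrix $\Sigma$ and a row $\tau\in M$, the instance $I(\Sigma,\tau)$ has two constraints, each on all the variables:
\begin{align*}
R:&\qquad z_{i,t}=z'_{i,t}=g_i^TY\quad\text{for all }i\text{ and }t,\\
Q:&\qquad \begin{pmatrix}Y\\0\end{pmatrix}+\sum_{i,t}h_i\,(z_{i,t}-z'_{i,t})=\begin{pmatrix}\Sigma\\ \tau\end{pmatrix}.
\end{align*}
The sum vanishes on $R$, so the instance has a solution exactly when $\tau=0$.

\begin{lemma}\label{lem:default}
Every box $L$ has a \emph{default answer}, depending only on $L$, with the following property. For all but a fraction at most $p^{-k}$ of the matrices $\Sigma$, and for every $\tau$, the call $L$ on $I(\Sigma,\tau)$ receives the default answer.
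\end{lemma}

\begin{pf}
A tuple of $R$ is determined by its matrix $Y$. Let $\mathcal{Y}$ be the set of matrices whose tuples lie in $L$. If $\mathcal{Y}$ is empty, then the answer is always $\bot$. Otherwise, let $L'$ be the box of projections of these tuples. It is arc consistent for $R$, it depends only on $L$, and it contains every arc consistent box inside $L$. For each $i$, the variables $z_{i,t}$ and $z'_{i,t}$ all have the same list $L_i=\{g_i^TY\mid Y\in\mathcal{Y}\}$ in $L'$. We distinguish two cases.

\emph{Case 1: there is a nonzero column $\lambda\in\F_p^d$ such that $Y\lambda$ has the same value $c$ for all $Y\in\mathcal{Y}$.} Every tuple in the box $L'$ then satisfies $y_j\lambda=c_j$ and $z_{i,t}\lambda=z'_{i,t}\lambda=g_i^Tc$. Multiplying the equation $Q$ by $\lambda$, we see that $Q$ has a tuple in $L'$ only if $\Sigma\lambda=c$. This holds for a fraction $p^{-k}$ of the matrices $\Sigma$. For all others the answer is $\bot$, which we take as the default.

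\emph{Case 2: there is no such $\lambda$.} We show that the answer is $L'$ for all $\Sigma$ and $\tau$. Let $U_i\subseteq M$ be the span of the differences of elements of $L_i$.

We claim that every $(k+1)\times d$ matrix has the form $\sum_ih_iu_i$ with $u_i\in U_i$. These sums form a subspace. If it is proper, then some nonzero $(k+1)\times d$ matrix $Z$ is orthogonal to it, that is, $h_i^TZu^T=0$ for all $i$ and all $u\in U_i$. For $Y,Y'\in\mathcal{Y}$, we may take $u=g_i^T(Y-Y')$, which gives
\[
h_i^T\,Z(Y-Y')^T\,g_i=0\qquad\text{for all }i .
\]
The matrix $Z(Y-Y')^T$ has rank at most $d$, so it is zero by Lemma~\ref{lem:vectors}. If $\lambda^T$ is a nonzero row of $Z$, then $Y\lambda=Y'\lambda$ for all $Y,Y'\in\mathcal{Y}$. This contradicts the case assumption and proves the claim.

Now take any variable and any value in its list in $L'$. We must extend it to a tuple of $Q$ in $L'$. Let $t_0$ be the second index of the variable, or $t_0=1$ if the variable is some $y_j$. Choose values for the $y_j$ from their lists, and for each $i$ a common value in $L_i$ for $z_{i,t_0}$ and $z'_{i,t_0}$, in agreement with the given value. For each $i$, there remain $dp-1\ge d(p-1)$ unassigned pairs $z_{i,t},z'_{i,t}$. The space $U_i$ has a basis of at most $d$ differences of elements of $L_i$. By using each of these at most $p-1$ times, and zero differences otherwise, we can make $\sum_t(z_{i,t}-z'_{i,t})$ equal to any element of $U_i$. By the claim, these elements can be chosen so that $Q$ holds. Hence $L'$ is arc consistent, and $\ac(L)=L'$.
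\end{pf}

\begin{pf}[ (Theorem~\ref{thm:exp})]
Choose $\Sigma$ uniformly. Independently, let $\tau$ be zero or a fixed nonzero row, each with probability $1/2$. Consider a deterministic algorithm making at most $q$ calls, and follow the run in which every call receives its default answer. The calls and the output of this run are fixed, so its output is correct with probability $1/2$. By Lemma~\ref{lem:default}, the actual run differs from it with probability at most $qp^{-k}$. Success probability $2/3$ thus requires $q\ge p^k/6=2^{\Omega(n)}$.
\end{pf}

The bound tolerates two natural extensions of the model. First, the algorithm may add constraints of its own, such as nogoods or random parity constraints. The joint fixed point can be computed by alternating between the black box and the added constraints, with $O(n)$ calls. Second, if the implementation of AC revises $R$ before $Q$, then the algorithm may watch the whole propagation. In a default run, $R$ fails or reduces the box to $L'$, and then $Q$ either fails at once or removes nothing.

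\subsection{Languages Not Solved by Arc Consistency}\label{ss:log}

\begin{theorem}\label{thm:log}
If arc consistency does not solve $\csp(\relb)$, then every deterministic black-box algorithm deciding $\relb$ makes $\Omega(\log n)$ calls.
\end{theorem}

\begin{pf}
Fix an instance $G$ that has an arc consistent box $D$ but no solution. A \emph{lift} of $G$ is an instance whose variables have \emph{roles}, given by a surjection onto the variables of $G$, subject to two conditions. Replacing variables by their roles sends each constraint to a constraint of $G$. Conversely, if the role of $x$ occurs at position $i$ of a constraint of $G$, then $x$ occurs at position $i$ of some constraint sent to it.

An arc consistent box of $G$ pulls back to one of the lift. An arc consistent box of the lift gives one of $G$, by taking the union of the lists with each role. Consequently, if the lists of a call depend only on the roles, then all lifts on the same variables and roles give the same answer.

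There is a satisfiable lift $\widetilde G$. Its variables are the pairs $(v,b)$ with $b\in D(v)$, with role $v$. For each constraint $R(v_1,\ldots,v_k)$ of $G$ and each tuple $(b_1,\ldots,b_k)\in R$ lying in $D$, it has the constraint $R((v_1,b_1),\ldots,(v_k,b_k))$. The map $(v,b)\mapsto b$ is a solution. On the other hand, the lift with all possible constraints on a given set of variables contains a copy of $G$, and so has no solution.

Let $K=2^{|B|}$. An adversary defeats $q$ calls using $O(K^q)$ variables, as follows. It keeps an \emph{active} set with $t|D(v)|$ variables of each role $v$, on which the lists of every call so far depend only on the roles. Initially $t=K^q$. On a new call, the pigeonhole principle gives an active subset with $t/K$ in place of $t$. The variables that cease to be active are permanently arranged into disjoint copies of $\widetilde G$. The adversary answers according to the copies fixed so far, together with any lift on the active set.

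A disjoint union of lifts is a lift, so all earlier answers remain correct. After $q$ calls we have $t=1$. The active set can still carry either $\widetilde G$ or an unsatisfiable lift, and the algorithm errs on one of the two.
\end{pf}

\subsection{A 2-Semilattice Language}\label{ss:linear}

Let $*$ be the idempotent commutative operation on $\{0,1,2,3\}$ with $0*x=x$, $1*2=2$, $2*3=3$ and $3*1=1$. Let $\relb_*$ consist of all relations of arity at most $3$ that $*$ preserves. This language has all constants, and it has bounded width because SAC solves it~\cite{CDG}.

\begin{theorem}\label{thm:linear}
If a randomized black-box algorithm decides $\relb_*$ in $r$ rounds of at most $P$ simultaneous calls each, then $r=\Omega(n/\log(2P))$. In particular, deciding $\relb_*$ requires $\Omega(n)$ calls.
\end{theorem}

\begin{pf}
Note that $x*y=0$ only if $x=y=0$. Hence $*$ preserves the relation ``$x=y=0$ implies $z=0$''. It also preserves ``$z\ne0$'', and ``$z=0$ implies $E$'' for each relation $E$ of $\relb_*$ of arity at most $2$. Chaining these relations through existentially quantified variables shows that the constraints below are invariant. We use the relation $C=\{(0,0),(1,2),(2,3),(3,1)\}$ of $\relb_*$.

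The instance has $k$ stages. Stage $i$ has variables $a_i^0,b_i^0,a_i^1,b_i^1$ and a secret $(e_i,c_i)\in\{0,1\}\times\{1,2,3\}$. The secrets are independent and uniform. Let $Z_i$ be the condition that $a_j^{e_j}=b_j^{e_j}=0$ for all $j\le i$, so that $Z_0$ is true. Stage $i$ has the four constraints
\[
a_i^0=b_i^0,\qquad a_i^1=b_i^1,\qquad Z_{i-1}\Rightarrow C(a_i^{e_i},b_i^{e_i}),\qquad Z_{i-1}\Rightarrow a_i^{1-e_i}=c_i .
\]
Together the stages have a unique solution, which satisfies $Z_k$. A fair coin decides whether we add the final constraint $\neg Z_k$. The algorithm must therefore determine the coin.

We may assume that each call $L$ gives the same list to $a_i^e$ and $b_i^e$, as intersecting these lists does not change the answer. Say that stage $i$ \emph{stops} $L$ if $\{1,2,3\}\subseteq L(a_i^{e_i})$ or $c_i\notin L(a_i^{1-e_i})$. For fixed $L$, this has probability at least $1/2$ if one of $L(a_i^0),L(a_i^1)$ contains $\{1,2,3\}$, and at least $1/3$ otherwise.

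We claim that if stage $i$ stops $L$, then the answer to $L$ is determined by the first $i$ secrets. Run AC on the constraints of the first $i$ stages. If it rejects, then the answer is $\bot$. Otherwise, let $L'$ be the result. Suppose that $L'(a_j^{e_j})=\{0\}$ for all $j<i$. Then $c_i\in L(a_i^{1-e_i})$, and so $\{1,2,3\}\subseteq L(a_i^{e_i})$. These three values survive, since among the constraints considered, $a_i^{e_i}$ and $b_i^{e_i}$ occur only in their equality and in the constraint involving $C$. In every case, then, there is a $j\le i$ for which the lists of both $a_j^{e_j}$ and $b_j^{e_j}$ contain a nonzero value. Giving a nonzero value to either variable satisfies every later implication and the final constraint. So these constraints remove nothing from $L'$, and neither do the later equalities. The answer is $L'$, which proves the claim.

Fix a deterministic algorithm. In each round, reveal further secrets in order, until every call of the round is stopped by a newly revealed stage or no secrets remain. More than $j$ are revealed with probability at most $P(2/3)^j$, so the expected number revealed in a round is $O(\log(2P))$. By Markov's inequality, all $k$ secrets are revealed with probability $O(r\log(2P)/k)$. If this does not happen, then the output is independent of the coin. Success probability $2/3$ therefore requires $r\log(2P)=\Omega(k)$, and $n=4k$.
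\end{pf}

\section{Discussion}

For languages having all constants, with constraints of arbitrary arity, we have shown that arc consistency as a black box reaches exactly as far as singleton arc consistency, and that a near-linear number of calls suffices to get there.

Two limits of these results should be kept in mind. The exponential lower bound needs unbounded arity: if all arities are at most $k$, then the $O(n^k)$ calls that fix at most $k$ variables determine the solution set. Also, the upper bound counts calls. It claims no gain in running time for explicitly given instances of $\csp(\relb)$, where SAC can share work between its calls~\cite{BD}.

We end with two questions. Do $O(n)$ calls suffice for every language of bounded width? And does a near-linear bound still hold when a call reports only whether arc consistency rejects? This one bit is all that SAC uses, so the boundary between polynomial and exponential cost is the same for that weaker black box.

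\begin{thebibliography}{99}

\bibitem{APT} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Inform. Process. Lett.}, 8(3), 1979.

\bibitem{AO} A.~Atserias and J.~Ochremiak. Proof complexity meets algebra. \emph{ACM Trans. Comput. Log.}, 20(1), 2019.

\bibitem{BK} L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM}, 61(1), 2014.

\bibitem{BCZ} X.~Bei, N.~Chen, and S.~Zhang. On the complexity of trial and error. In \emph{STOC}, 2013.

\bibitem{BD} C.~Bessiere and R.~Debruyne. Theoretical analysis of singleton arc consistency and its extensions. \emph{Artificial Intelligence}, 172(1), 2008.

\bibitem{Bodirsky} M.~Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838, 2026.

\bibitem{PAC} M.~Bodirsky and H.~Chen. Peek arc consistency. \emph{Theoret. Comput. Sci.}, 411(2), 2010.

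\bibitem{Brady} Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383, 2022.

\bibitem{BGKW} A.~Bulatov, X.~Gong, B.~Khoussainov, and X.~Wang. Automatic constraint satisfaction problem. arXiv:2604.19266, 2026.

\bibitem{LAAC} H.~Chen and V.~Dalmau. (Smart) look-ahead arc consistency and the pursuit of CSP tractability. In \emph{CP}, 2004.

\bibitem{CDG} H.~Chen, V.~Dalmau, and B.~Gru{\ss}ien. Arc consistency and friends. \emph{J. Logic Comput.}, 23(1), 2013.

\bibitem{CG} H.~Chen and M.~Grohe. Constraint satisfaction with succinctly specified relations. \emph{J. Comput. System Sci.}, 76(8), 2010.

\bibitem{DP} V.~Dalmau and J.~Pearson. Closure functions and width 1 problems. In \emph{CP}, 1999.

\bibitem{SAC} R.~Debruyne and C.~Bessiere. Some practicable filtering techniques for the constraint satisfaction problem. In \emph{IJCAI}, 1997.

\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1), 1998.

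\bibitem{GRS} S.~A. Goldman, R.~L. Rivest, and R.~E. Schapire. Learning binary relations and total orders. \emph{SIAM J. Comput.}, 22(5), 1993.

\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.

\bibitem{IKQSS} G.~Ivanyos, R.~Kulkarni, Y.~Qiao, M.~Santha, and A.~Sundaram. On the complexity of trial and error for constraint satisfaction problems. \emph{J. Comput. System Sci.}, 92, 2018.

\bibitem{Junker} U.~Junker. QuickXplain: preferred explanations and relaxations for over-constrained problems. In \emph{AAAI}, 2004.

\bibitem{KL} J.~Kahn and N.~Linial. Balancing extensions via Brunn--Minkowski. \emph{Combinatorica}, 11(4), 1991.

\bibitem{KK} A.~Karzanov and L.~Khachiyan. On the conductance of order Markov chains. \emph{Order}, 8, 1991.

\bibitem{Kozik} M.~Kozik. Weak consistency notions for all the CSPs of bounded width. In \emph{LICS}, 2016. arXiv:1605.00565.

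\bibitem{LZ} B.~Larose and L.~Z\'adori. Bounded width problems and algebras. \emph{Algebra Universalis}, 56, 2007.

\bibitem{MM} M.~Mar\'oti and R.~McKenzie. Existence theorems for weakly symmetric operations. \emph{Algebra Universalis}, 59, 2008.

\bibitem{Szendrei} \'A.~Szendrei. A survey on strictly simple algebras and minimal varieties. In \emph{Universal Algebra and Quasigroup Theory}. Heldermann, 1992.

\bibitem{Valeriote} M.~Valeriote. A subalgebra intersection property for congruence distributive varieties. \emph{Canad. J. Math.}, 61(2), 2009.

\bibitem{Zhuk} D.~Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080, version of October 2024.

\bibitem{ZhukUniversal} D.~Zhuk. Universal algorithms for the Constraint Satisfaction Problem. arXiv:2612.39321, 2026.

\end{thebibliography}

\end{document}
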